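# The Memory Needed to Outperform Proper Policies in Stochastic Shortest Path Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite-state stochastic shortest path problems under the weak conditions of Bertsekas and Yu, which allow cycles of zero expected cost. In such problems a policy may terminate with probability one and yet pay less on average than every proper policy, by quitting while it is ahead. We ask how much memory this requires when a clock and randomization are free. We show that bounded memory is never enough, however heavy the tail of the termination time. For finite control sets, we show that every initial state is of one of three types. Either no amount of memory helps, or there is a threshold, or every memory size that tends to infinity makes the optimal cost $-\infty$. For rational costs the threshold is of order $\sqrt{k/\log\log k}$ memory states at time $k$. Below it the optimal cost is that of the proper policies, and above it the optimal cost is $-\infty$. The proofs rest on two optional stopping theorems in which a bound on memory replaces the usual moment condition on the stopping time.

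## 1. INTRODUCTION

We consider a stochastic shortest path (SSP) problem with state space $X=\{t,1,\ldots,n\}$. A control $u\in U(x)$ applied at state $x$ costs $g(x,u)\in\Re$ and moves the system to state $y$ with probability $p_{xy}(u)$. The termination state $t$ is absorbing and has no cost.

The classical theory [BeT91] assumes that a stationary policy that fails to terminate has infinite cost from some state. Bertsekas and Yu [BeY16] replace this by the assumption that the optimal cost is finite. They show that the function selected by Bellman's equation and by value iteration from above is then $\hat J$, the optimal cost over proper policies, i.e., stationary policies that terminate.

It is natural to read $\hat J$ as the least expected cost of reaching $t$. Under the weak conditions this reading can fail, because the problem may contain a fair game. A controller that records its winnings can play until it is ahead and then terminate. The policies of [BeY16] keep no such record, but they may depend arbitrarily on time. In this paper we ask whether these policies can outperform $\hat J$ in terms of the cost actually paid, and if not, how much memory must be added before they can.

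In the rest of this section we make the question precise and describe related work. In Section 2 we show that no bounded amount of memory suffices. In Section 3 we determine how fast the memory must grow when the control sets are finite.

### 1.1. Notation and Terminology

Let $w=\{w_0,w_1,\ldots\}$ be a sequence of positive integers. A *policy with memory $w$* has at time $k$ a memory state $m_k$, which belongs to a set of at most $w_k$ elements, with $m_0$ fixed. The control $u_k$ is drawn from a distribution on $U(x_k)$ that depends on $(k,x_k,m_k)$. The next memory state is drawn from a distribution that depends measurably on $(k,x_k,m_k,u_k,x_{k+1})$. The dependence on $k$ is unrestricted.

The nonstationary policies of [BeY16] are the nonrandomized policies with $w_k\equiv1$. The infimum over these policies of

$$J_\pi(x)=\limsup_{N\to\infty}E\Big[\sum_{k=0}^{N-1}g(x_k,u_k)\ \Big|\ x_0=x\Big]$$

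is denoted by $J^*(x)$.

Let $\tau$ be the first time $k$ with $x_k=t$. A policy *terminates from $x$* if $\tau<\infty$ with probability one when $x_0=x$. A stationary policy $u_k=\mu(x_k)$ is *proper* if it terminates from every state, and

$$\hat J(x)=\inf_{\mu:\,\text{proper}}J_\mu(x).$$

For a terminating policy, the cost actually paid is

$$S=\sum_{k=0}^{\tau-1}g(x_k,u_k).$$

We set $E[S]=E[S^+]-E[S^-]$ with the rule $\infty-\infty=\infty$, so a policy gains nothing by making the expectation undefined. The object of this paper is

$$\hat J_w(x)=\inf\big\{E[S]\ \big|\ \text{the policy has memory $w$ and terminates from } x_0=x\big\}.$$

A proper policy has $E[S]=J_\mu(x)$, so $\hat J_w\le\hat J$. We assume the following throughout.

> **Weak SSP Conditions:**
>
> (a) Each $U(x)$ is a compact subset of a metric space, each $p_{xy}(\cdot)$ is continuous, and each $g(x,\cdot)$ is lower semicontinuous.
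>
> (b) Some policy is proper.
>
> (c) $J^*$ is real-valued.

By [BeY16], Prop. 2.2(a), $\hat J$ is then a real-valued solution of Bellman's equation. In particular,

$$r(x,u)\overset{\text{def}}=g(x,u)+\sum_{y\in X}p_{xy}(u)\hat J(y)-\hat J(x)\ge0,\qquad\forall\ x\in X,\ u\in U(x).\tag{1.1}$$

We write $E[V;A]$ for $E[V1_A]$. Logarithms are natural unless a base is shown, and for $k\ge 3$,

$$\rho_k=\sqrt{k/\log\log k}.$$

We often use the Azuma-Hoeffding inequality: if $M$ is a martingale with $M_0=0$, and each increment is confined, given the past, to an interval of length $b$, then

$$P\Big(\max_{k\le N}M_k\ge y\Big)\le e^{-2y^2/(Nb^2)},\qquad y>0.\tag{1.2}$$

### 1.2. Background and Motivation

The following example illustrates the question and our answers.

**Example 1.1 (Quitting While Ahead)**

At state 1 we may stop, moving to $t$, or bet, moving to state 2 or 3 with equal probability. Both controls are free. States 2 and 3 lead back to 1 at costs $1$ and $-1$, respectively. Every policy has $J_\pi(1)=0$, the weak SSP conditions hold, and $J^*(1)=\hat J(1)=0$.

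(a) For any positive integer $y$, the policy that stops when the accumulated cost first equals $-y$ terminates and has $S=-y$. It uses on the order of $k$ memory states at time $k$.

(b) With no memory, a randomized policy can give the number of bets any distribution. Thus limited memory implies no moment bound on $\tau$. Nevertheless, we will show that $\hat J_w(1)=0$ if $w_k\le c\rho_k$ for large $k$, where $c$ is a positive constant.

(c) For another constant $C$, we will show that $\hat J_w(1)=-\infty$ if $w_k\ge C\rho_k$ for large $k$. This is too little memory to hold the accumulated cost, which ranges over about $\sqrt k$ values.

(d) If we add a free self-transition at state 1, then $J^*$ and $\hat J$ do not change. However, $\hat J_w(1)=-\infty$ now holds whenever $w_k\to\infty$, while $\hat J_w(1)=0$ still holds for bounded $w$.

The closest earlier work is by Baier, Bertrand, Dubslaff, Gburek, and Sankur [BBD18]. They minimize $E[S]$ over all terminating history-dependent policies, for finite control sets and integer costs, and they identify the gambling end components responsible for case (a). They also remark that finite memory cannot reproduce the behavior in (a). A finite-memory policy in their sense has no clock, so it induces a finite Markov chain, and if it terminates then $\tau$ has geometric tails. This argument is not available to us.

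A clock can add a great deal to finite memory. It permits hypothesis testing with vanishing error [Cov69] and near-optimal play in the Big Match [HIN23], and our memory model is of the kind used in those papers. For clocks and memory under other total cost objectives, see [MaM23].

Our question is also one about Wald's identity. For a random walk with zero mean and finite variance, the stopped sum has mean zero if $E[\sqrt\tau]<\infty$ [BuG70]; see [KlP26] for recent work on the defect in the identity when such conditions fail. We restrict instead the memory of the stopping rule, and assume only that the positive part of the stopped sum is integrable. A conclusion of this form was obtained in [Ruf16] for piecewise constant local martingales with a bounded number of jumps.

Finally, there is a connection with the coin problem, in which the bias of a coin is to be detected with little memory from a fixed number of independent tosses [BrV10], [Ste13], [BGW20], [BGZ21]. It is known that detecting a bias of order $N^{-1/2}$ from $N$ tosses takes on the order of $\log N$ bits. In our problem the horizon is unbounded, the events that matter are rare, and the controller chooses the variance of each step, which may be zero. We also determine the number of memory states, rather than its logarithm, up to a constant factor. To our knowledge, the threshold in Example 1.1 is new even for the simple random walk.

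## 2. THE BOUNDED MEMORY CASE

For a given policy and initial state, define

$$Y_N=\sum_{k=0}^{N-1}g(x_k,u_k)+\hat J(x_N)-\hat J(x_0),\qquad M_N=Y_N-\sum_{k=0}^{N-1}r(x_k,u_k).\tag{2.1}$$

The increments of $M$ are $\hat J(x_{k+1})-\sum_yp_{x_ky}(u_k)\hat J(y)$, so $M$ is a martingale with bounded increments. For a terminating policy, Eq. (1.1) gives

$$S-\hat J(x_0)=Y_\tau\ge M_\tau.\tag{2.2}$$

We isolate the structure that we need.

> **Definition of Cost Process:** A *cost process of width $\{W_k\}$* is a random sequence $(z_k,Y_k)$ with $z_0$ fixed, $Y_0=0$, and $z_k\in Z_k\cup\{\partial\}$, where $|Z_k|\le W_k$. Writing $\mathcal F_k$ for its history up to time $k$, and $\xi_k=Y_{k+1}-Y_k$, we require:
>
> (a) The law of $(z_{k+1},\xi_k)$ given $\mathcal F_k$ depends only on $(k,z_k)$.
>
> (b) The time $\sigma=\min\{k\mid z_k=\partial\}$ is finite with probability one, and $z_k=\partial$, $\xi_k=0$ for $k\ge\sigma$.
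>
> (c) $|\xi_k|\le1$ and $E[\xi_k\mid\mathcal F_k]\ge0$.
>
> The process is *fair* if $E[\xi_k\mid\mathcal F_k]=0$ for all $k$. We write $v_k=E[\xi_k^2\mid\mathcal F_k]$.

We will show that for a fair process of bounded width, $Y_\sigma$ is nearly symmetric on large scales. Since $v_k$ may be arbitrarily small, we need estimates that do not depend on the number of steps.

### 2.1. Processes with Few Values

The following lemma says that a process with few values at each time gets little of its quadratic variation from small increments. The values may change with time.

**Lemma 2.1:** Let $V_0,\ldots,V_N$ be adapted to a filtration $\{\mathcal G_k\}$, and let each $V_k$ take at most $W$ values, all in $[-1,1]$. Let

$$\Delta_k=V_{k+1}-V_k,\qquad D=\sum_{k<N}E\big|E[\Delta_k\mid\mathcal G_k]\big|.$$

Then, for an absolute constant $K_0$ and all $\epsilon>0$,

$$\sum_{k<N}E[\Delta_k^2]\le1+2D,\qquad\sum_{k<N}E\big[\Delta_k^2;\,|\Delta_k|\le\epsilon\big]\le K_0W\epsilon^{1/W}(1+D).$$

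**Proof:** The first inequality follows by summing $V_{k+1}^2-V_k^2=2V_k\Delta_k+\Delta_k^2$.

For the second, fix $0<2\lambda\le\Lambda\le1$. We count only values of positive probability, and call a value $y$ of $V_k$ *isolated* if no value of $V_k$ is at a distance in $(\lambda,3\Lambda]$ from $y$.

Fix a smooth function $\chi:\Re\to[0,1]$ that equals 1 on $[-1,1]$ and 0 outside $(-2,2)$. For an integer $i$ and $c\in[(i-1)\Lambda,(i+1)\Lambda]$, let

$$f_{i,c}(s)=\chi(s/\Lambda-i)\sqrt{\lambda^2+(s-c)^2}.$$

The square root is convex, has slope at most 1 in absolute value, and is at most $4\Lambda$ on the support of $f_{i,c}$. Each point lies in these supports for at most five indices $i$. Hence there is an absolute constant $K$ such that any sum $F$ of functions $f_{i,c_i}$ with distinct $i$ satisfies

$$0\le F\le K,\qquad|F'|\le K,\qquad F''\ge-K/\Lambda.\tag{2.3}$$

For each $k$, let $F_k=\sum_if_{i,c_i}$, where $c_i$ is chosen to minimize $E[f_{i,c}(V_k)]$ over $c$.

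Let $y$ be an isolated value of $V_k$, let $I=[y-\lambda,y+\lambda]$, and choose $i$ with $|y-i\Lambda|\le\Lambda/2$. Then $I\subset[(i-1)\Lambda,(i+1)\Lambda]$, and every value of $V_k$ in the support of $f_{i,c}$ lies in $I$. The minimizer $c_i$ therefore lies in $I$. On $I$ we thus have $f_{i,c_i}''\ge\lambda^2(5\lambda^2)^{-3/2}$, and applying Eq. (2.3) to the remaining terms, we obtain

$$F_k''\ge\frac1{12\lambda}-\frac K\Lambda\qquad\text{on }I.$$

Let $B_k$ be the event that $V_{k+1}$ is isolated and $|\Delta_k|\le\lambda$. By the minimizing property of $F_k$ and Taylor's theorem,

$$\begin{aligned}E[F_{k+1}(V_{k+1})]-E[F_k(V_k)]&\ge E\big[F_{k+1}(V_{k+1})-F_{k+1}(V_k)\big]\\&\ge\frac{E[\Delta_k^2;B_k]}{24\lambda}-\frac{K}{2\Lambda}E[\Delta_k^2]-K\,E\big|E[\Delta_k\mid\mathcal G_k]\big|.\end{aligned}$$

The left sides sum to at most $K$, so

$$\sum_{k<N}E[\Delta_k^2;B_k]\le48K\frac\lambda\Lambda(1+D).\tag{2.4}$$

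Now let $\beta=\epsilon^{1/W}$. In view of the first inequality of the lemma, we may assume $\beta\le1/6$. Consider the pairs $(\lambda,\Lambda)=(\beta^m,\beta^{m-1}/3)$, $m=1,\ldots,W$. The corresponding intervals $(\lambda,3\Lambda]$ are disjoint, so each value of $V_{k+1}$ is isolated for at least one of the pairs. Since $\lambda\ge\epsilon$ for every pair, adding the $W$ inequalities (2.4) proves the result. **Q.E.D.**

### 2.2. Optional Stopping with Bounded Width

**Proposition 2.1:** For every $W$ there exist $K,\gamma>0$ such that every fair cost process with $W_k\le W$ for all $k$ has the following properties:

(a) $P(Y_\sigma\le-y)\le\frac12+Ky^{-\gamma}$ for all $y>0$.

(b) If $E[Y_\sigma^+]<\infty$, then $Y_\sigma$ is integrable and $E[Y_\sigma]=0$.

**Proof:** (a) Fix $N$ and $\theta\in(0,1]$, and let

$$\phi_k=E\big[e^{\mathrm i\theta(Y_N-Y_k)}\mid\mathcal F_k\big],\qquad k\le N.$$

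This is a function of $(k,z_k)$. Let $\kappa_k=1-\theta^2v_k/2$, so that $\kappa_k\in[1/2,1]$. Define $I_0=1$ and $I_{k+1}=I_k1_{\{\omega_k\le\kappa_k\}}$, where the $\omega_k$ are uniform on $[0,1]$ and independent of each other and of the process. Then

$$\theta^2\sum_{k<N}E[I_kv_k]=2\big(1-E[I_N]\big)\le2.\tag{2.5}$$

Let $\mathcal G_k$ be generated by $\mathcal F_k$ and $\omega_0,\ldots,\omega_{k-1}$. Let $V_k=I_k\phi_k$, and define $\Delta_k$ and $D$ as in Lemma 2.1. Each $V_k$ takes at most $W+2$ complex values. Since $V_N$ is real and $V_0=E[e^{\mathrm i\theta Y_N}]$, we have

$$\big|E[\sin\theta Y_N]\big|\le\min\{1,D\}.\tag{2.6}$$

To bound $D$, let $\zeta_k=\kappa_k-e^{\mathrm i\theta\xi_k}$. Since $\phi_k=E[e^{\mathrm i\theta\xi_k}\phi_{k+1}\mid\mathcal F_k]$, we have

$$E[\Delta_k\mid\mathcal G_k]=I_k\,E[\zeta_k\phi_{k+1}\mid\mathcal F_k].$$

The bound $|\zeta_k|\le\theta|\xi_k|+\theta^2v_k/2$, Taylor's theorem, and fairness give

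$$|\zeta_k|\le2\theta,\qquad E\big[|\zeta_k|^2\mid\mathcal F_k\big]\le3\theta^2v_k,\qquad\big|E[\zeta_k\mid\mathcal F_k]\big|\le\theta^3v_k/6.$$

Using Eq. (2.5), we obtain

$$D\le\frac\theta3+\sum_{k<N}E\big[I_k|\zeta_k||\phi_{k+1}-\phi_k|\big]\le\frac\theta3+2\sum_{k<N}E\big[I_k|\zeta_k||\Delta_k|\big].$$

The second inequality holds because $\kappa_k\ge1/2$, and $\Delta_k=\phi_{k+1}-\phi_k$ when $I_{k+1}=1$.

We split the last sum according to whether $|\Delta_k|\le\sqrt\theta$. On the first part we use the Cauchy-Schwarz inequality and Eq. (2.5). On the second we use $|\zeta_k||\Delta_k|\le2\sqrt\theta\,|\Delta_k|^2$. Let $\alpha=1/(4W+8)$. Applying Lemma 2.1 to the real and imaginary parts of $V$, we find

$$D\le\frac\theta3+2\sqrt{12K_0(W+2)\theta^{2\alpha}(1+D)}+8\sqrt\theta\,(1+2D)\le K_1\theta^\alpha(1+D),$$

where $K_1\ge1$ depends only on $W$. Since $D$ is finite and $\min\{1,D\}\le2D/(1+D)$, Eq. (2.6) yields

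$$\big|E[\sin\theta Y_N]\big|\le2K_1\theta^\alpha.$$

This also holds trivially for $\theta>1$.

We now use the identity $\arctan(s/B)=\int_0^\infty e^{-B\theta}\sin(\theta s)\,d\theta/\theta$, and let $N\to\infty$. This gives

$$\big|E[\arctan(Y_\sigma/B)]\big|\le2K_1\Gamma(\alpha)B^{-\alpha},\qquad B>0.$$

On the other hand, with $B=\sqrt y$ and $p=P(Y_\sigma\le-y)$,

$$E[\arctan(Y_\sigma/B)]\le\frac\pi2(1-p)-p\arctan B\le\frac\pi2-\pi p+\frac1B.$$

Comparing the two bounds proves (a) for $y\ge1$, with $\gamma=\alpha/2$. For $y<1$ it is enough to take $K\ge1$.

(b) Choose $y$ with $Ky^{-\gamma}\le1/6$. Given $\mathcal F_N$, the continuation of the process is again a fair cost process of width at most $W$. Thus $P(Y_\sigma-Y_N>-y\mid\mathcal F_N)\ge1/3$, and

$$Y_N^+\le3\,E\big[(Y_\sigma+y)^+\mid\mathcal F_N\big].$$

Hence $\{Y_N^+\}$ is uniformly integrable. By Fatou's lemma,

$$E[Y_\sigma^-]\le\liminf_{N\to\infty}E[Y_N^-]=\lim_{N\to\infty}E[Y_N^+]=E[Y_\sigma^+].$$

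In particular $E[Y_\sigma^-]<\infty$, and the same argument applied to $-Y$ gives the reverse inequality. **Q.E.D.**

The bound on the increments is essential, since the strategy of doubling the stake until the first win has width 1. In an SSP problem this bound is supplied by the finiteness of $\hat J$.

**Proposition 2.2: (Bounded Memory)** Let the weak SSP conditions hold and let $w$ be bounded. Then $\hat J_w=\hat J$. Moreover, there exist $K,\gamma>0$ such that for every state $x$ and every policy $\pi$ with memory $w$ that terminates from $x$:

(a) $P\big(S\le\hat J(x)-y\big)\le\frac12+Ky^{-\gamma}$ for all $y>0$.

(b) If $E[S^+]<\infty$, then $S$ is integrable and $E[S]=J_\pi(x)\ge\hat J(x)$.

**Proof:** Let $z_k=(x_k,m_k)$ for $k<\tau$, and $z_k=\partial$ afterwards. Together with a fixed positive multiple of $M$, this is a fair cost process of width $\{nw_k\}$. Part (a) follows from Eq. (2.2) and Prop. 2.1(a).

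If $E[S^+]<\infty$, then $E[M_\tau^+]<\infty$, so $M_\tau$ is integrable with mean zero by Prop. 2.1(b). Hence

$$E[S]=\hat J(x)+E\Big[\sum_{k<\tau}r(x_k,u_k)\Big]\ge\hat J(x).$$

Taking expectations in Eq. (2.1), and using $E[\hat J(x_N)]\to0$ and monotone convergence, shows that $J_\pi(x)$ has the same value. This proves (b), and with it $\hat J_w=\hat J$. **Q.E.D.**

The constant $1/2$ in part (a) cannot be lowered, as is seen by making a large fixed number of bets in Example 1.1.

## 3. THE UNBOUNDED MEMORY CASE

In this section the sets $U(x)$ are finite. A *pair* is an $(x,u)$ with $x\ne t$ and $u\in U(x)$. Its *successors* are the states $y$ with $p_{xy}(u)>0$. A state is *accessible* from $x$ if it can be reached from $x$ by a finite, possibly empty, sequence of moves to successors.

Following [deA97], an *end component* is a nonempty set $\mathcal E$ of pairs such that all their successors are states of $\mathcal E$, and the resulting directed graph is strongly connected. Every end component lies in a unique maximal one, and distinct maximal end components have no state in common.

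We call a pair *fair* if $r(x,u)=0$, and *flat* if $g(x,u)+\hat J(y)-\hat J(x)=0$ for every successor $y$. An end component is *idle* if all its pairs are flat. It is *gambling* if all its pairs are fair and at least one is not flat. These notions correspond to the zero and gambling end components of [BBD18]. We say that a state $x$ is of:

- *Type I*, if no gambling component is accessible from $x$.
- *Type III*, if some maximal end component accessible from $x$ contains both a gambling component and an idle component.
- *Type II*, otherwise.

State 1 of Example 1.1 is of type II, and it becomes of type III in case (d).

**Proposition 3.1: (Memory Threshold)** Let the weak SSP conditions hold and let the control sets be finite.

(a) If $x$ is of type I, then $\hat J_w(x)=\hat J(x)$ for every $w$.

(b) If $x$ is of type II, there exists $c>0$ such that

$$\limsup_{k\to\infty}\frac{w_k}{\sqrt{k/\log\log k}}<c\qquad\Rightarrow\qquad\hat J_w(x)=\hat J(x).$$

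(c) If $x$ is of type II and the costs $g$ are rational, there exists $C<\infty$ such that

$$\liminf_{k\to\infty}\frac{w_k}{\sqrt{k/\log\log k}}>C\qquad\Rightarrow\qquad\hat J_w(x)=-\infty.$$

For arbitrary real costs, the same conclusion holds if $w_k\ge\sqrt{k\log k}$ for all large $k$.

(d) If $x$ is of type III, then $\hat J_w(x)=-\infty$ whenever $w_k\to\infty$.

Thus for type II the threshold is $\big(\frac12+o(1)\big)\log_2k$ bits whatever the costs. Part (d) is complemented by Prop. 2.2. For rational data, part (a) is essentially contained in [BBD18]; we obtain it along the way. We prove (a) and (b) in Sections 3.1 and 3.2, and (c) and (d) in Section 3.3.

### 3.1. Optional Stopping with Growing Width

We first bound the variation of a martingale with few values. The exponent $1/3$ below is the one found for the coin problem in [BGZ21]. The use of entropy and Pinsker's inequality to bound variation appears in [Ney13]. We need the explicit dependence on both $s$ and $p$.

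**Lemma 3.1:** Let $h_0,\ldots,h_N$ be a martingale with respect to $\{\mathcal F_k\}$, with values in $[0,1]$ and mean $p>0$. For each $k<N$, let $\mathcal C_k$ be a finite collection of disjoint events in $\mathcal F_k$, such that $h_k$ is constant on each of them and $h_{k+1}=h_k$ outside their union. Then, with $s=\sum_k|\mathcal C_k|$,

$$\sum_{k<N}E|h_{k+1}-h_k|\le p\,s^{1/3}\big(2\log(1/p)\big)^{2/3}.$$

**Proof:** For $B\in\mathcal C_k$, let $q_{k,B}=E[h_k;B]$ and $\alpha_{k,B}=E\big[|h_{k+1}-h_k|;B\big]$. We discard the events with $q_{k,B}=0$, since they have $\alpha_{k,B}=0$.

Pinsker's inequality states that $E[V\log V]\ge\frac12(E|V-1|)^2$ for $V\ge0$ with mean 1. We apply it to $V=h_{k+1}/h_k$ given $B$. It shows that $E[h_k\log h_k]$ increases at step $k$ by at least $\sum_B\alpha_{k,B}^2/(2q_{k,B})$. This expectation always lies in $[p\log p,0]$, so

$$\sum_{k,B}\alpha_{k,B}^2/q_{k,B}\le2p\log(1/p).\tag{3.1}$$

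Next let $G(a,b)=ab\log\max\{a,b\}$, with $G(0,0)=0$. For $b>0$,

$$G(a,b)=ab\log b+ab\big(\log(a/b)\big)^+\ge ab\log b+b(a-b)^+.$$

The equality shows that the symmetric function $G$ is convex in each argument separately.

Let $h'$ be an independent copy of $h$, and let $B'$ be the copy of $B$. By Jensen's inequality, $E[G(h_{k+1},h_{k+1}')]\ge E[G(h_{k+1},h_k')]$. Given both histories up to time $k$, the mean of $G(h_{k+1},h_k')-G(h_k,h_k')$ is nonnegative. On $B\cap B'$, where $h_k=h_k'$, it is at least

$$h_k\,E\big[(h_{k+1}-h_k)^+\mid\mathcal F_k\big]=\tfrac12h_k\,E\big[|h_{k+1}-h_k|\mid\mathcal F_k\big].$$

Thus $E[G(h_k,h_k')]$ increases at step $k$ by at least $\frac12\sum_Bq_{k,B}\alpha_{k,B}$. By Jensen's inequality it always lies in $[p^2\log p,0]$, so

$$\sum_{k,B}q_{k,B}\alpha_{k,B}\le2p^2\log(1/p).\tag{3.2}$$

The result follows from Eqs. (3.1) and (3.2) by writing $\alpha=(\alpha^2/q)^{1/3}(q\alpha)^{1/3}\cdot1$ and using Hölder's inequality with three equal exponents. **Q.E.D.**

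**Proposition 3.2:** Consider a cost process such that, for some $a>0$ and all large $N$,

$$P\Big(\sigma>N,\ \sum_{k<N}v_k<aN\Big)\le e^{-aN}.\tag{3.3}$$

Assume that $\limsup_kW_k/\rho_k<(a/720)^3$ and $E[Y_\sigma^+]<\infty$. Then $E[Y_\sigma]\ge0$.

**Proof:** For an integer $j\geq 2$, write

$$N=2^j,\qquad N_0=\lfloor N/j^2\rfloor,\qquad A_j=\{N<\sigma\le2N\}.$$

*Step 1: Stopping late causes losses.* We claim that for all large $j$, if

$$P(A_j)\ge j^{-3}P(\sigma>N_0)\qquad\text{and}\qquad P(A_j)\ge2^{-j},\tag{3.4}$$

then

$$E[Y_\sigma^+;A_j]\ge\sqrt{N/j}\;P(A_j).\tag{3.5}$$

We will give the increments a small upward drift, and show that conditioning on $A_j$ cannot cancel it. All estimates in this step are for large $j$.

Let $Q=P(\,\cdot\mid\sigma>N_0)$, $R=\sqrt{N\log j}$, and $\theta=R/(28N)$. Let $\Lambda_k(s)=\log E[e^{s\xi_k}\mid\mathcal F_k]$ and $d_k=\Lambda_k'(\theta)$. With sums taken over $N_0\le k<2N$, define

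$$L=\exp\sum_k\big(\theta\xi_k-\Lambda_k(\theta)\big),\qquad\tilde M=\sum_k(\xi_k-d_k).$$

Let $\tilde Q$ be the probability measure with density $L$ with respect to $Q$, and let $\tilde E$ be its expectation. Under $\tilde Q$, for $k$ in this range, the law of $(z_{k+1},\xi_k)$ given $\mathcal F_k$ still depends only on $(k,z_k)$, and the conditional mean of $\xi_k$ is $d_k$.

Since $0\le\Lambda_k''\le1$, we have

$$0\le d_k-E[\xi_k\mid\mathcal F_k]\le\theta,\qquad|\log L-\theta\tilde M|\le N\theta^2.\tag{3.6}$$

Since $\xi(e^{\theta\xi}-1)\ge\theta e^{-\theta}\xi^2$ for $|\xi|\le1$, we also have

$$d_k\ge\theta e^{-2\theta}v_k\ge\theta v_k/2.\tag{3.7}$$

Let $G_0=\{|\tilde M|\le6R\}$. By Eq. (3.6), $\tilde M$ differs by at most $2N\theta\le R$ from a sum of martingale differences under $Q$. Hence Eq. (1.2) gives

$$Q(G_0^c)\le2j^{-6},\qquad\tilde Q(G_0^c)\le2j^{-9}.$$

On $G_0$ we have $|\log L|\le7\theta R=\frac14\log j$. Together with Eq. (3.4), this yields

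$$p\overset{\text{def}}=\tilde Q(A_j)\ge\tfrac12j^{-1/4}Q(A_j)\ge j^{-4}.\tag{3.8}$$

We apply Lemma 3.1 to $h_k=\tilde Q(A_j\mid\mathcal F_k)$, $N_0\le k\le2N$, with the events $\{z_k=z\}$, $z\in Z_k$. Since $\log\log(2N)\sim\log j$, the number of these events is at most $3(a/720)^3N^{3/2}(\log j)^{-1/2}$. Also $2\log(1/p)\le8\log j$. Therefore

$$\big|\tilde E[\tilde M;A_j]\big|=\Big|\sum_k\tilde E\big[\xi_k(h_{k+1}-h_k)\big]\Big|\le4\cdot3^{1/3}\frac a{720}\,pR\le\frac a{120}\,pR.\tag{3.9}$$

Let $G$ be the subset of $G_0$ on which $Y_{N_0}\ge-\sqrt N$ and $\sum_{k<N}v_k\ge aN$. Since $Y$ is at least its martingale part, Eq. (1.2) gives $P(Y_{N_0}<-\sqrt N)\le e^{-j^2/2}$. Moreover, $Q\le2^jP$ by Eq. (3.4), $\tilde Q=Q$ on $\mathcal F_{N_0}$, and $L\le e^{2N\theta}$ because $\Lambda_k(\theta)\ge0$. Using Eq. (3.3), we obtain

$$\tilde Q(A_j\setminus G)\le2j^{-9}+2^je^{-j^2/2}+2^je^{2N\theta-aN}\le3j^{-9}.$$

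In particular $\tilde Q(A_j\setminus G)=o(p)$. Since $\tilde E[\tilde M^2]\le2N$, the Cauchy-Schwarz inequality also gives $\tilde E\big[|\tilde M|;A_j\setminus G\big]=o(pR)$.

On $A_j\cap G$, Eq. (3.7) implies

$$Y_\sigma=Y_{N_0}+\sum_kd_k+\tilde M\ge-\sqrt N+\frac\theta2(aN-N_0)+\tilde M\ge\frac{aR}{60}+\tilde M.$$

Combining this with Eq. (3.9), we get

$$\tilde E[Y_\sigma^+;A_j\cap G]\ge\Big(\frac a{120}-o(1)\Big)pR\ge2p\sqrt N.$$

Since $L\le j^{1/4}$ on $G$, Eq. (3.8) now gives $E_Q[Y_\sigma^+;A_j]\ge j^{-1/2}\sqrt N\,Q(A_j)$. This is Eq. (3.5).

*Step 2: A moment of $\sigma$ is finite.* Let $f(s)=\sqrt{s/\log s}$ for $s\ge3$, and $f(s)=f(3)$ for $s<3$. Let $f_m=\min\{f,m\}$ and $\Sigma_m=E[f_m(\sigma)]$. For large $j$,

$$f(2N)\le2\sqrt{N/j},\qquad f_m(2N)\le2jf_m(N_0),\qquad f_m(N_0)P(\sigma>N_0)\le\Sigma_m.$$

Either Eq. (3.5) holds, or one of the two inequalities (3.4) fails. In all three cases,

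$$E[f_m(\sigma);A_j]\le2E[Y_\sigma^+;A_j]+2j^{-2}\Sigma_m+2^{1-j/2}.$$

We sum over $j\ge j_0$, where $j_0$ is large, independent of $m$, and such that $\sum_{j\ge j_0}2j^{-2}\le1/2$. This gives

$$\Sigma_m\le f(2^{j_0})+2E[Y_\sigma^+]+\tfrac12\Sigma_m+7.$$

Since $\Sigma_m$ is finite, letting $m\to\infty$ shows that $E[f(\sigma)]<\infty$.

*Step 3: Conclusion.* By Step 2, $\sum_j\sqrt{2^j/j}\,P(\sigma>2^j)<\infty$. Since $\sum_j1/j=\infty$, it follows that $\sqrt{jN}\,P(\sigma>N)\to0$ along a subsequence of the indices $j$.

Let $M$ be the martingale part of $Y$, so that $Y\ge M$ and $|M_N|\le2N$. By Eq. (1.2),

$$-E[Y_\sigma;\sigma\le N]\le-E[M_N;\sigma\le N]=E[M_N;\sigma>N]\le\sqrt{2jN}\,P(\sigma>N)+2Ne^{-j}.$$

The left side tends to $-E[Y_\sigma]$, and the right side tends to 0 along the subsequence. **Q.E.D.**

### 3.2. Problems Where Memory Below the Threshold Does Not Help

In this subsection $Y$ is given by Eq. (2.1), and we scale the costs so that its increments are at most 1 in absolute value. We start with a standard property of end components.

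**Lemma 3.2:** For every set $\mathcal B$ of pairs there is a function $\psi:X\to\Re$ that is constant on the states of each end component contained in $\mathcal B$, and satisfies

$$\psi(x)\ge1+\sum_{y\in X}p_{xy}(u)\psi(y)$$

for every $(x,u)\in\mathcal B$ that belongs to no end component contained in $\mathcal B$.

**Proof:** Let $\mathcal A$ be the set of the latter pairs. Set $\psi(t)=0$ and consider the system

$$\psi(x)-\sum_yp_{xy}(u)\psi(y)\ge1_{\mathcal A}(x,u),\qquad(x,u)\in\mathcal B.$$

If it has no solution, Farkas' lemma provides weights $q\ge0$ on $\mathcal B$, not all zero on $\mathcal A$, such that

$$\sum_uq(y,u)=\sum_{x,u}q(x,u)p_{xy}(u),\qquad y\ne t.$$

Summing over $y$ shows that no weight flows to $t$. Thus $q$ is proportional to an invariant distribution of a randomized stationary policy. Its support is then a union of end components, which contradicts the definition of $\mathcal A$.

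Hence a solution exists. In an end component contained in $\mathcal B$, the set of states that minimize $\psi$ is closed under taking successors, so $\psi$ is constant there. **Q.E.D.**

Case (1) of the next lemma adapts the observation of [RoS66] that Wald's identity needs no moment condition on the stopping time when the drift is nonzero.

**Lemma 3.3:** There is a constant $c>0$, depending only on the problem, with the following property. Let a policy with memory $w$ terminate from a state of an end component $\mathcal E$, and let $\nu$ be the first $k$ with $(x_k,u_k)\notin\mathcal E$. Assume one of the following:

(1) $\mathcal E$ contains no gambling component.

(2) $\mathcal E$ contains no idle component, and $\limsup_kw_k/\rho_k<c$.

Then $E[Y_\nu^+]<\infty$ implies $E[Y_\nu]\ge0$.

**Proof:** Note that $\nu<\tau<\infty$ with probability one.

(1) Apply Lemma 3.2 to the fair pairs of $\mathcal E$. All end components formed by these pairs are idle. Call a pair of $\mathcal E$ *active* if it lies in none of them, and let $A_k$ be the number of steps before time $k$ that use active pairs. Let

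$$Y_k'=Y_k-\epsilon\big(\psi(x_k)-\psi(x_0)\big).$$

The increments of $Y'$ are bounded and vanish at inactive pairs. If $\epsilon>0$ is small, they have mean at least $\epsilon$ at active pairs. Hence, for small $\lambda>0$, the process $\exp\big(\lambda(\epsilon A_k/2-Y_k')\big)$ stopped at $\nu$ is a supermartingale.

By Fatou's lemma, $(\epsilon A_\nu/2-Y_\nu')^+$ is integrable. Since $E[Y_\nu^+]<\infty$, it follows that $E[A_\nu]<\infty$. The submartingale $Y_{k\wedge\nu}$ is bounded in absolute value by $A_\nu$, so $E[Y_\nu]\ge0$ by dominated convergence.

(2) Let $z_k=(x_k,m_k)$ for $k\le\nu$, and $z_k=\partial$ afterwards. Then $(z_k,Y_{k\wedge\nu})$ is a cost process of width $\{nw_k\}$, with $\sigma=\nu+1$.

Apply Lemma 3.2 to the flat pairs of $\mathcal E$, which contain no end component. Regard $\psi$ as a function of $z$, with $\psi(\partial)=\min_x\psi(x)-1$. For a large enough constant $K$,

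$$E\big[K\xi_k^2+\psi(z_k)-\psi(z_{k+1})\mid z_k,u_k\big]\ge1\qquad\text{when }z_k\ne\partial.$$

This holds by Lemma 3.2 for the flat pairs of $\mathcal E$, by the choice of $K$ for its other pairs, and by the choice of $\psi(\partial)$ for pairs outside $\mathcal E$. Averaging over $u_k$ and summing, we find that on $\{\sigma>N\}$,

$$K\sum_{k<N}v_k\ge N-\psi(z_0)+\psi(z_N)-\sum_{k<N}\big(\psi(z_{k+1})-E[\psi(z_{k+1})\mid\mathcal F_k]\big).$$

By Eq. (1.2), condition (3.3) holds with an $a>0$ that depends only on the problem. The result follows from Prop. 3.2, with $c=(a/720)^3/n$. **Q.E.D.**

A trajectory may enter and leave maximal end components an unbounded number of times, so the inequalities of Lemma 3.3 cannot simply be added. We combine them through uniform integrability.

**Proof of Prop. 3.1(a), (b):** Call a policy *admissible* if $x$ is of type I, or if $x$ is of type II and its memory satisfies $\limsup_kw_k/\rho_k<c$, with $c$ as in Lemma 3.3. Admissibility and termination are inherited by the continuation of a policy after any finite history of positive probability. For admissible policies, Lemma 3.3 applies to every maximal end component accessible from $x$.

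We claim that for each state $y$ accessible from $x$, there exist $q>0$ and $B\ge0$ such that

$$E\big[(s+Y_\tau)^+\big]\ge q(s-B)^+,\qquad\forall\ s\in\Re,\tag{3.10}$$

for all admissible policies that terminate from $x_0=y$. This is clear for $y=t$.

For the other states, let $\psi$ be given by Lemma 3.2 applied to the set of all pairs, and use induction on the value of $\psi(y)$. Suppose that $q$ and $B$ serve for $t$ and for all accessible states with a smaller value of $\psi$. If $y$ is a state of a maximal end component, define $\nu$ as in Lemma 3.3 for that component. Otherwise let $\nu=0$.

In both cases $\psi(x_\nu)=\psi(y)$, and the pair $(x_\nu,u_\nu)$ lies in no end component. This pair therefore has a successor with a smaller value of $\psi$. If $p_{\min}$ is the least positive transition probability, then

$$E\big[(s+Y_\tau)^+\big]\ge p_{\min}\,q\,E\big[(s+Y_\nu-1-B)^+\big]\ge p_{\min}\,q\,(s-1-B)^+.$$

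The last inequality is trivial if $E[Y_\nu^+]=\infty$, and otherwise it follows from Lemma 3.3 and Jensen's inequality. This proves the claim. As $X$ is finite, we may use the same $q$ and $B$ for all $y$.

Now consider an admissible policy that terminates from $x$ and has $E[S^+]<\infty$. Applying Eq. (3.10) to its continuation at time $N$, we obtain

$$q(Y_N-B)^+\le E\big[Y_\tau^+\mid\text{history up to time }N\big].$$

Thus $\{Y_N^+\}$ is uniformly integrable, and Fatou's lemma gives $E[Y_\tau]\ge\limsup_NE[Y_N]\ge0$. By Eq. (2.2), $E[S]\ge\hat J(x)$. **Q.E.D.**

### 3.3. Policies that Outperform the Proper Policies

We use two preliminary constructions.

First, let $X'$ be a nonempty set of nontermination states accessible from $x$. At each state outside $X'$ from which $X'$ is accessible, choose a control with a successor closer to $X'$. At the remaining states outside $X'$, follow a proper policy. This *approach policy* reaches $X'\cup\{t\}$ in finite expected time, and it reaches $X'$ from $x$ with some probability $p_0>0$.

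Second, given a gambling component, choose a pair $(\bar x,\bar u)$ in it that is not flat. Let $\mu$ use $\bar u$ at $\bar x$. At each other state of the component, let $\mu$ use a pair of the component with a successor closer to $\bar x$ within the component. Then $\bar x$ lies in a recurrent class $X_G$ of $\mu$.

From any state of $X_G$, the process $Y$ under $\mu$ is a martingale with bounded increments. By the ergodic theorem, the averages of its conditional variances converge to a positive constant. The martingale invariance principle ([HaH80], Ch. 4) then states that $Y_{\lfloor sL\rfloor}/\sqrt L$, $s\in[0,1]$, converges weakly as $L\to\infty$ to a nondegenerate Brownian motion.

The accumulated cost differs from $Y$ by a bounded amount, so it has the same limit. By Eq. (1.2), there is also a $\kappa>0$ such that for all $L$ and all sufficiently large $B$,

$$P\Big(\max_{m\le L}\Big|\sum_{k<m}g(x_k,u_k)\Big|>B\Big)\le2e^{-\kappa B^2/L}.\tag{3.11}$$

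The policy in the next proof never stores its accumulated cost. It waits for a rare run of short blocks, each of which it can check and then forget, and which together certify a large gain.

**Proof of Prop. 3.1(c):** Assume first that the costs are rational. By scaling we may take them to be integers. Choose a gambling component accessible from $x$. The policy approaches $X_G$ and then follows $\mu$, until it *quits* by switching permanently to a proper policy.

*The test.* Let $N_1=1$, and for $j\ge2$ let $N_j=4^{d_j}N_{j-1}$, where $d_j=\lceil\log_2j\rceil$. Then

$$N_j\ge j^2N_{j-1},\qquad\log N_j=O(j\log j),\qquad\log\log N_j\sim\log j.$$

*Round $j$* is the time interval $[N_{j-1},N_j)$. It consists of the *phases* $[4^{-i}N_j,\,4^{1-i}N_j)$, $i=d_j,\ldots,1$, so that phase 1 comes last.

Fix an integer $K\ge6$ with $2e^{-\kappa K/2}\le1/2$. For a constant $\epsilon>0$ to be chosen below, let

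$$\ell=\lfloor\epsilon\log j\rfloor,\qquad B_i=2^{-i}\sqrt{N_j/\ell},\qquad n_1=8K,\qquad n_i=Ki\quad(i\ge2).$$

Phase $i$ has length $3\ell B_i^2$. We divide it into $\ell n_i$ *blocks* whose lengths differ by at most one. These lengths are $(3+o(1))B_i^2/n_i$ as $j\to\infty$, uniformly in $i$.

A block of phase $i$ *passes* if the cost accumulated since its beginning stays in $[-B_i,B_i]$ and, when $i=1$, ends at or below $-B_1/2$. A round *succeeds* if it starts in $X_G$ and all its blocks pass. We fix a large $j_0$, and quit at the end of the first successful round $j\ge j_0$. The cost incurred during a successful round is at most

$$\ell\sum_{i\ge2}KiB_i-4K\ell B_1\le\Big(\frac32-2\Big)K\sqrt{N_j\ell}\le-3\sqrt{N_j}.\tag{3.12}$$

*Termination.* Let $j$ be large, and condition on any past that leaves the state in $X_G$. By Eq. (3.11), a block of phase $i\ge2$ passes with probability at least $1-2e^{-\kappa Ki/4}$. By the invariance principle, a block of phase 1 passes with probability at least some $p_1>0$ that does not depend on $j$ or $\epsilon$. A round that starts in $X_G$ therefore succeeds with conditional probability at least $\beta^\ell$, where

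$$\beta=p_1^{8K}\prod_{i\ge2}\big(1-2e^{-\kappa Ki/4}\big)^{Ki}\in(0,1).$$

We choose $\epsilon=1/\log(1/\beta)$, so that $\beta^\ell\ge1/j$. Since $\sum_j1/j=\infty$, the policy terminates.

*Memory.* Before round $j_0$ one memory state is enough. Afterwards the clock identifies the current block. The memory holds either the cost accumulated in that block or one of the two marks "failed" and "quit". At a time $k$ in phase $i$, this takes at most

$$2B_i+3\le2\sqrt{k/\ell}+3\le C\rho_k$$

states, where $C$ does not depend on $j_0$. If $\liminf_kw_k/\rho_k>C$, the policy thus has memory $w$ for all large $j_0$.

*Cost.* Let $\Sigma_j$ be the cost that would be incurred within $X_G$ before time $N_{j-1}$ if we never quit, and let $\bar g=\max|g|$. We have $\Sigma_j\le\bar gN_j$, and Eq. (3.11) gives $P(\Sigma_j>\sqrt{N_j})\le2e^{-\kappa j^2}$. Let $S'$ be the sum of the absolute values of the costs incurred during the approach and after quitting. By Eq. (3.12),

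$$S\le S'+\sum_{j\ge j_0}\bar gN_j\,1_{\{\Sigma_j>\sqrt{N_j}\}}-2\sqrt{N_{j_0}}\;1_{\{X_G\text{ is reached}\}}.\tag{3.13}$$

The first two terms have expectations that are bounded independently of $j_0$. Hence $E[S^+]<\infty$, and $E[S]\to-\infty$ as $j_0\to\infty$.

*Real costs.* In round $j$, let $q_j=\lceil\sqrt{\log N_j}\,\rceil$. We run the test on costs that are rounded at random, without bias, to an adjacent multiple of $1/q_j$. The rounding errors are martingale differences confined to intervals of length $1/q_j$. Thus Eq. (3.11) holds for the rounded costs with a smaller $\kappa$, and since $q_j\to\infty$, their Brownian limit is unchanged. The proof of termination therefore still applies.

By Eq. (1.2), the true cost of round $j$ exceeds the rounded cost by more than $\sqrt{N_j}$ with probability at most $N_j^{-2}$. The excess is never more than $N_j$. Hence Eq. (3.13) remains valid with the factor 2 replaced by 1, and with an additional nonnegative term whose mean is at most $\sum_jN_j^{-1}$. The number of memory states is now at most $2q_jB_i+3=o(\sqrt{k\log k})$. **Q.E.D.**

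The quantity $\rho_k$ is the scale in Chung's law of the iterated logarithm [Chu48], and it arises here for the same reason. The probability that a random walk stays for $k$ steps in a window of width $C\rho_k$ is roughly a negative power of $\log k$, and the constant $C$ decides whether such events occur infinitely often.

**Proof of Prop. 3.1(d):** Let $\mathcal E$ be an accessible maximal end component that contains a gambling component and an idle component. Let $X_I$ be the state set of the latter, and let $\bar g=\max|g|$. Fix $y>0$. By the central limit theorem, we can choose $L_1,L_2,\ldots$ recursively so that, with probability at least $1/3$, the total cost of $L_i$ steps of $\mu$ from $\bar x$ is at most

$$-y-\bar g(L_1+\cdots+L_{i-1}).\tag{3.14}$$

The policy approaches $X_I$ and waits there, using pairs of the idle component. It then carries out a sequence of *sessions*. In session $i$ it travels to $\bar x$ and follows $\mu$ for $L_i$ steps, recording the path. If the cost of these steps is at most (3.14), it quits. Otherwise it travels back to $X_I$ and waits again. Both journeys use fixed stationary policies within $\mathcal E$, and have finite expected duration.

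The first $i$ sessions, together with the waits that follow them, need only a finite number $b_i$ of memory states. We delay session $i$ until a time after which $w_k\ge b_i$ always holds. Before the first session one memory state is enough, so the policy has memory $w$.

The expected number of sessions is at most 3, and each wait is finite, so the policy terminates. If $X_I$ is reached, the total cost of the steps made under $\mu$ is at most $-y$. Since idle pairs are flat, each wait costs at most $2\max_x|\hat J(x)|$, regardless of its length. Hence $E[S^+]<\infty$ and $E[S]\le K-p_0y$, where $K$ does not depend on $y$. Letting $y\to\infty$ completes the proof. **Q.E.D.**

## 4. CONCLUDING REMARKS

Under the weak SSP conditions, $\hat J$ is the least expected cost of reaching $t$ not only among proper policies, but among all terminating policies with a clock, randomization, and bounded memory. For finite control sets, the memory needed to do better is determined by the end components of the problem.

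Several questions remain open. We have not tried to bring the constants $c$ and $C$ of Prop. 3.1 together, and we do not know the critical constant even in Example 1.1. For irrational costs our bounds differ by a power of $\log k$. The loss comes from rounding, and it is possible that the true threshold depends on how well the costs can be approximated by rationals. Finally, Prop. 3.1 assumes finite control sets. With compact control sets a controller may be able to reduce the variance of its steps at a small cost, without being able to idle for free, and thresholds intermediate between those of types II and III may then occur.

## 5. REFERENCES

[BBD18] Baier, C., Bertrand, N., Dubslaff, C., Gburek, D., and Sankur, O., 2018. "Stochastic Shortest Paths and Weight-Bounded Properties in Markov Decision Processes," Proc. of LICS; arXiv:1804.11301.

[BeT91] Bertsekas, D. P., and Tsitsiklis, J. N., 1991. "An Analysis of Stochastic Shortest Path Problems," Math. of OR, Vol. 16, pp. 580-595.

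[BeY16] Bertsekas, D. P., and Yu, H., 2016. "Stochastic Shortest Path Problems Under Weak Conditions," Report LIDS-2909, MIT, August 2013, revised January 2016.

[BGW20] Braverman, M., Garg, S., and Woodruff, D. P., 2020. "The Coin Problem with Applications to Data Streams," Proc. of FOCS.

[BGZ21] Braverman, M., Garg, S., and Zamir, O., 2021. "Tight Space Complexity of the Coin Problem," Proc. of FOCS; ECCC Report TR21-083.

[BrV10] Brody, J., and Verbin, E., 2010. "The Coin Problem and Pseudorandomness for Branching Programs," Proc. of FOCS.

[BuG70] Burkholder, D. L., and Gundy, R. F., 1970. "Extrapolation and Interpolation of Quasi-Linear Operators on Martingales," Acta Math., Vol. 124, pp. 249-304.

[Chu48] Chung, K. L., 1948. "On the Maximum Partial Sums of Sequences of Independent Random Variables," Trans. Amer. Math. Soc., Vol. 64, pp. 205-233.

[Cov69] Cover, T. M., 1969. "Hypothesis Testing with Finite Statistics," Ann. Math. Statist., Vol. 40, pp. 828-835.

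[deA97] de Alfaro, L., 1997. Formal Verification of Probabilistic Systems, Ph.D. Thesis, Stanford University.

[HaH80] Hall, P., and Heyde, C. C., 1980. Martingale Limit Theory and Its Application, Academic Press, N. Y.

[HIN23] Hansen, K. A., Ibsen-Jensen, R., and Neyman, A., 2023. "The Big Match with a Clock and a Bit of Memory," Math. of OR, Vol. 48, pp. 419-432.

[KlP26] Klass, M. J., and de la Peña, V. H., 2026. "Beyond Wald's Equation and the Optional Sampling Theorem," arXiv:2601.17175.

[MaM23] Mayr, R., and Munday, E., 2023. "Strategy Complexity of Point Payoff, Mean Payoff and Total Payoff Objectives in Countable MDPs," Logical Methods in Computer Science, Vol. 19, pp. 16:1-16:43.

[Ney13] Neyman, A., 2013. "The Maximal Variation of Martingales of Probabilities and Repeated Games with Incomplete Information," J. of Theoretical Probability, Vol. 26, pp. 557-567.

[RoS66] Robbins, H., and Samuel, E., 1966. "An Extension of a Lemma of Wald," J. Appl. Prob., Vol. 3, pp. 272-273.

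[Ruf16] Ruf, J., 2016. "Piecewise Constant Local Martingales with Bounded Numbers of Jumps," arXiv:1612.08038.

[Ste13] Steinberger, J., 2013. "The Distinguishability of Product Distributions by Read-Once Branching Programs," Proc. of the IEEE Conference on Computational Complexity.
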